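\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Exact Price of Learning the Hessian\\ in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\sf NEWTON-LEARN} method of Islamov, Qian and Richt\'arik learns the $m$ Hessian coefficients of each worker from short messages, and its error contracts by a factor of order $\theta^t$ in round $t$. We ask how small $\theta$ can be when a message has $b$ bits, and whether those bits have any better use than learning the Hessian. We show that the optimal value is $\theta=2^{-b/m}$, to leading order in the exponent, and that in dimension $d$ this superlinear phase lasts about $m/d$ rounds. For dense Hessians, and for block diagonal Hessians with equal blocks, we find the whole curve: round $t$ is worth $\frac bd\bigl(1-(\frac{m}{m+d})^t\bigr)$ binary digits of the solution, up to a logarithmic number of digits per round. A new method, {\sf NEWTON-BISECT}, attains this rate, and no randomized protocol improves on it, even for quadratics with condition number at most two. We also determine the trade-off between bits and rounds. Solving a quadratic problem to accuracy $\epsilon$ in $k$ rounds takes $(d+m/k)\log_2(1/\epsilon)$ bits per worker, plus a term bounded independently of $\epsilon$. The lower bounds put no restriction on how messages are computed. They rest on an $L^p$ estimate for a Radon transform over graphs of symmetric affine maps.
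\end{abstract}

\tableofcontents

\section{Introduction}

Distributed second order methods spend communication on curvature in order to save rounds. Their guarantees are usually proved for messages made of exact real numbers, while their performance is reported in bits. This paper studies what the bits can buy.

\subsection{Distributed optimization with finite messages}

Following Islamov, Qian and Richt\'arik \cite{IQR}, we consider the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\Big[P(x):=\frac1n\sum_{i=1}^n f_i(x)+\frac12\|x\|^2\Big],
\qquad f_i(x):=\frac1m\sum_{j=1}^m\varphi_{ij}(a_{ij}^\top x),
\end{equation}
with minimizer $x^*$. There are $n\ge2$ workers, and only worker $i$ knows the losses $\varphi_{ij}$. The local Hessians are
\[
\nabla^2 f_i(x)=\frac1m\sum_{j=1}^m h_{ij}(x)\,a_{ij}a_{ij}^\top,
\qquad h_{ij}(x):=\varphi_{ij}''(a_{ij}^\top x).
\]

\begin{assumption}\label{as}
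For all $i,j$ we have $\|a_{ij}\|\le1$ and $0\le\varphi_{ij}''\le\gamma$, where $\gamma\ge1$, and $\varphi''_{ij}$ is $\nu$-Lipschitz. All parties know $\gamma$, the vectors $a_{ij}$, a point $x^0$ with $\|x^0-x^*\|\le1$, and vectors $G_i^0$ with $\|G_i^0-\nabla f_i(x^0)\|\le1$.
\end{assumption}

We have scaled the regularization parameter $\lambda$, the feature norm $R$ and the initial distance $r$ to one. In the original units, our $\gamma$ and $\nu$ stand for $\gamma R^2/\lambda$ and $\nu R^3r/\lambda$. Thus a small $\nu$ means a good starting point, and $\nu=0$ means quadratic losses. Known features correspond to Option~2 of \cite{IQR}. Quadratics with unknown features are treated in Corollary~\ref{co:ext}.

A \emph{protocol} runs for $k$ rounds. In each round all workers simultaneously send bit strings to the server, which may then broadcast everything it has received at no cost. A message is an arbitrary measurable function of the worker's losses, the transcript of earlier rounds and shared randomness. Its length is determined by the last two. At the end the server outputs a point $\hat x$. Budgets are always \emph{per worker}, and $\log$ is the logarithm to base two.

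\subsection{The cost of an unknown Hessian}

If the server knows the coefficients $h_{ij}(x^*)$, it can run {\sf NEWTON-STAR} \cite{IQR}, which converges quadratically although only gradients are sent. {\sf NEWTON-LEARN} estimates these coefficients along the way. Its guarantee, which holds in expectation, has the form
\begin{equation}\label{eq:theta}
\|x^t-x^*\|\le c\,\theta^t\,\|x^{t-1}-x^*\|,
\end{equation}
where $1-\theta$ is proportional to the fraction of coefficients sent in a round. The number of correct digits therefore grows quadratically with the number of rounds.

\subsection{Is there a better use for the bits?}

The server only needs the $d$ coordinates of $x^*$, and $m$ can be of order $d^2$. Learning the whole Hessian may therefore look wasteful. A worker could describe its curvature along the directions where the error is likely to lie, solve local subproblems, or code gradient and curvature information jointly. This leads to our question.

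\begin{quote}
\emph{With $b$ bits per message, what is the smallest $\theta$ in \eqref{eq:theta}, and can any protocol converge faster than one that learns the Hessian?}
\end{quote}

\subsection{Contributions summary}

Call a pair $(m,d)$ \emph{admissible} if $m=d(s+1)/2$ for a divisor $s$ of $d$. This is the number of parameters of a symmetric block diagonal matrix with blocks of size $s$. Dense Hessians correspond to $s=d$. Define
\begin{equation}\label{eq:g}
g_t:=\frac bd\Big(1-\Big(\frac m{m+d}\Big)^t\Big),\qquad L_k:=g_1+\dots+g_k .
\end{equation}
Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\caption{Optimal number of correct digits, $\log(1/\|\hat x-x^*\|)$, after $k$ rounds, for admissible $(m,d)$. Each entry is exact up to an additive $O(k\log(\gamma nd))$.}\label{tab}
\smallskip
\begin{tabular}{llccc}
\toprule
\bf Budget & \bf Losses & \bf Digits & \bf Method & \bf Lower bound\\
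\midrule
$B$ bits in total & quadratic & $kB/(m+kd)$ & Theorem~\ref{th:once} & Theorem~\ref{th:lower}(ii)\\
$b$ bits per round & $\nu\le 8^{-b/(m+d)}/20$ & $L_k$ & Theorem~\ref{th:NB} & Theorem~\ref{th:lower}(i)\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item {\bf A method and its local rate.} {\sf NEWTON-BISECT} learns each $h_{ij}(x^*)$ by bisection and gains $g_t-O(\log(\gamma nd))$ digits in round $t$. For $t\ll m/d$ we have $g_t\approx bt/m$, which corresponds to $\theta=2^{-b/m}$. For $t\gg m/d$ the gain levels off at $b/d$.

\item {\bf A matching lower bound for all protocols.} Our main result is that no protocol does better, including the leading constant. For admissible pairs this holds over any number of rounds. In the superlinear phase it holds for every $m\le d(d+1)/2$.

\item {\bf The trade-off between bits and rounds.} On quadratics, each digit of the solution costs $d+m/k$ bits if it must be obtained within $k$ rounds. With a known Hessian it costs $d$ bits. So the information assumed by {\sf NEWTON-STAR} is worth $m/k$ bits per digit.
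\end{itemize}

The bounds agree to leading order whenever a round yields many more than $\log(\gamma nd)$ digits. We do not determine the logarithmic term.

\subsection{Related work}

Hessian learning was extended to general objectives in \cite{FedNL}. A recent compressed Newton method with a local bound of the form \eqref{eq:theta} is that of Bergou et al.\ \cite{BKTR}. With exact real messages, periodic Hessian refreshes give doubly exponential rates \cite{DCJ,LCLL}, which no fixed number of bits per round can sustain. Quantizing gradient corrections on a shrinking range goes back to Tsitsiklis and Luo \cite{TL}. Alimisis, Davies and Alistarh \cite{ADA} also quantize Hessians, and obtain a linear rate with $\widetilde O(d^2)$ bits per worker per round. Our method combines this kind of quantization with the learning principle of \cite{IQR}.

The classical lower bound is $\Omega(d\log(1/\epsilon))$ bits \cite{TL}; see \cite{KA,GLPSWY} for many workers. It does not depend on the number of rounds, and it corresponds to the term $d$ in $d+m/k$. Vempala, Wang and Woodruff \cite{VWW} prove that solving a linear system with $w$-bit entries exactly takes $\Omega(d^2w)$ bits, again without reference to rounds. The closest work is by Arjevani and Shamir \cite{AS}. They prove that a one-round protocol needs $\Omega(d^2)$ bits for constant accuracy, prove multi-round bounds under a span assumption, and ask for multi-round bounds without such assumptions. Recent lower bounds for matrix-vector queries \cite{DEM,Shamir} and for lazy second order oracles \cite{ZCLZ} restrict access to the objective, so they do not cover arbitrary messages. We know of no earlier lower bound containing the term $(m/k)\log(1/\epsilon)$.

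Our round-by-round argument is in the spirit of pointer chasing \cite{NW}. Its analytic input, Lemma~\ref{lm:radon}, reduces for $d=1$ to a consequence of the $L^{3/2}\to L^3$ bound for the planar Radon transform \cite{OS}. We prove it by the Schatten class interpolation method of Frank and Sabin \cite{FS}, with a symmetric matrix in the role of time, followed by a semiclassical limit as in \cite{BHLNS}. These two techniques are not ours. We give a full proof because the dependence of the constant on $d$ matters here.

\section{Three Steps Towards an Optimal Use of Bits}

\subsection{A Newton step with quantized gradients}

A \emph{state of accuracy $r$} consists of a point $x$ and vectors $G_1,\dots,G_n$, known to all parties, with
\[
\|x-x^*\|\le r,\qquad \|G_i-\nabla f_i(x)\|\le2\gamma r\quad\text{for all }i .
\]
The initial state has accuracy $1$. Suppose the server also holds matrices $\mH_i$, with average $\mH$. In a \emph{$q$-bit step}, worker $i$ splits $[-2\gamma r,2\gamma r]$ into $2^q$ equal cells and reports the cell of each coordinate of $\nabla f_i(x)-G_i$. This costs $qd$ bits. Let $\hat G_i$ be $G_i$ plus the vector of cell midpoints. The new state is
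\begin{equation}\label{eq:step}
x^+=x-(\mH+\mI)^{-1}\Big(\frac1n\sum_{i=1}^n\hat G_i+x\Big),\qquad G_i^+=\hat G_i+\mH_i(x^+-x).
\end{equation}

\begin{lemma}\label{lm:step}
Let Assumption~\ref{as} hold. Suppose that $0\preceq\mH_i\preceq\gamma\mI$ and $\|\mH_i-\nabla^2f_i(x^*)\|\le w$ for all $i$. Then a $q$-bit step turns a state of accuracy $r$ into one of accuracy
\[
r^+=\big(2\gamma\sqrt d\,2^{-q}+w+\nu r/2\big)\,r .
\]
\end{lemma}

\begin{proof}
Let $\ell_i(z):=\hat G_i+\mH_i(z-x)$. We have $\|\hat G_i-\nabla f_i(x)\|\le2\gamma\sqrt d\,2^{-q}r$. Since $\nabla^2f_i$ is $\nu$-Lipschitz,
\[
\|\nabla f_i(x)-\nabla f_i(x^*)-\nabla^2f_i(x^*)(x-x^*)\|\le\nu r^2/2 .
\]
Hence $\|\ell_i(x^*)-\nabla f_i(x^*)\|\le r^+$. The point $x^+$ solves $\frac1n\sum_i\ell_i(x^+)+x^+=0$, and $\nabla P(x^*)=0$, so
\[
(\mH+\mI)(x^*-x^+)=\frac1n\sum_i\big(\ell_i(x^*)-\nabla f_i(x^*)\big).
\]
This gives $\|x^+-x^*\|\le r^+$. Finally, $\ell_i-\nabla f_i$ is $\gamma$-Lipschitz and $G_i^+=\ell_i(x^+)$, so $\|G_i^+-\nabla f_i(x^+)\|\le(1+\gamma)r^+\le2\gamma r^+$.
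\end{proof}

\subsection{{\sf NEWTON-STAR}: the Hessian is free}

Suppose that $\nu=0$ and the server knows all $h_{ij}(x^*)$. Then $w=0$, and one $q$-bit step yields $q-\log(2\gamma\sqrt d)$ digits. A digit costs $d$ bits, and one round is enough.

\subsection{Paying for the Hessian once}

Without this knowledge, the workers can send $q$ digits of each coefficient in the first round. The server can then reuse them in every round.

\begin{theorem}[Total budget]\label{th:once}
Let Assumption~\ref{as} hold with $\nu=0$. There is a deterministic $k$-round protocol in which each worker sends at most $B$ bits and
\[
\|\hat x-x^*\|\le(5\gamma\sqrt d)^k\,2^{-kB/(m+kd)} .
\]
\end{theorem}

\begin{proof}
Let $q=\lfloor B/(m+kd)\rfloor$. Quantize each $h_{ij}\in[0,\gamma]$ with $q$ bits, so that $w\le\gamma2^{-q-1}$, and perform $k$ successive $q$-bit steps. The cost is $(m+kd)q\le B$. By Lemma~\ref{lm:step}, each step multiplies the accuracy by at most $\frac52\gamma\sqrt d\,2^{-q}\le5\gamma\sqrt d\,2^{-B/(m+kd)}$.
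\end{proof}

\section{{\sf NEWTON-BISECT}: Learning the Hessian One Bit at a Time}\label{sec:NB}

The protocol above has a long first message and needs constant Hessians. We now limit every message to $b$ bits, where $b$ may be much smaller than $m$, and allow $\nu>0$.

\subsection{Splitting the budget}

By Lemma~\ref{lm:step}, gaining $g_t$ digits in round $t$ requires about $dg_t$ gradient bits, and coefficients known to $g_t$ digits. They are already known to $g_{t-1}$ digits. This suggests the rule
\begin{equation}\label{eq:split}
d\,g_t+m\,(g_t-g_{t-1})=b,\qquad g_0=0,
\end{equation}
whose solution is \eqref{eq:g}. Summing \eqref{eq:split} over the rounds gives
\begin{equation}\label{eq:L}
(m+d)L_t=mL_{t-1}+tb,\qquad L_0=0 .
\end{equation}

\subsection{Learning the coefficients}

The server and worker $i$ keep an interval $J_{ij}$ containing $h_{ij}(x^*)$. The worker visits its coefficients cyclically, and at each visit it reports on which side of the midpoint the coefficient lies. It can only evaluate $h_{ij}$ at the current iterate, so an answer may be wrong when $h_{ij}(x^*)$ is near the midpoint. For this reason the retained half is enlarged by a margin $e_q$ at the $q$-th visit. The margins decay like $4^{-q}$, so all of them together cost only a logarithmic number of bits per coefficient. We set
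\[
\Lambda:=10\gamma\sqrt d,\qquad
\rho_t:=\min\{1,\Lambda2^{-g_t}\},\qquad
r_t:=\rho_1\cdots\rho_t,\qquad
e_q:=\tfrac1{20}\min\{1,\Lambda2^{1-q}\}^2 .
\]

\begin{algorithm}[h]
\caption{{\sf NB: NEWTON-BISECT}}\label{alg}
\begin{algorithmic}
\STATE {\bf Initialization:} state $(x^0,G_1^0,\dots,G_n^0)$; $r_0=1$; $J_{ij}=[0,\gamma]$
\FOR{$t=1,2,\dots$}
\STATE Broadcast $x^{t-1}$
\FOR{each worker $i$}
\FOR{$l=\lfloor mg_{t-1}\rfloor+1,\dots,\lfloor mg_t\rfloor$}
\STATE Write $l=(q-1)m+j$ with $1\le j\le m$, and let $c$ be the midpoint of $J_{ij}$
\STATE Send one bit telling whether $h_{ij}(x^{t-1})\ge c$
\STATE Intersect $J_{ij}$ with $[c-e_q,\infty)$ if so, and with $(-\infty,c+e_q]$ otherwise
\ENDFOR
\STATE Send the gradient message of a $\lfloor g_t\rfloor$-bit step with $r=r_{t-1}$
\ENDFOR
\STATE $\mH_i=\frac1m\sum_j\operatorname{midpoint}(J_{ij})\,a_{ij}a_{ij}^\top$ for each $i$
\STATE If $\rho_t<1$, obtain $(x^t,G_1^t,\dots,G_n^t)$ from \eqref{eq:step}; otherwise keep the previous state
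\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theory}

\begin{theorem}[Convergence of {\sf NB}]\label{th:NB}
Let Assumption~\ref{as} hold, let $b$ be a positive integer, and suppose $\nu\le8^{-b/(m+d)}/20$. In Algorithm~\ref{alg} each worker sends at most $b$ bits per round, and for all $k$
\[
\|x^k-x^*\|\le r_k\le(10\gamma\sqrt d)^k\,2^{-L_k}.
\]
\end{theorem}

For $b\le m+d$ it suffices that $\nu\le1/160$. In the original units this reads $\|x^0-x^*\|\le\lambda/(160\nu R^3)$, which is the neighborhood used for {\sf NL1} in \cite{IQR} up to a constant factor.

\section{Lower Bounds for Arbitrary Protocols}\label{sec:lower}

\subsection{The main result}

Below, $C$ denotes an absolute constant.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $(m,d)$ be admissible and $n\ge2$. There is a distribution over problems satisfying Assumption~\ref{as} with $\gamma=1$ and $\nu=0$ under which every randomized $k$-round protocol obeys the following bounds.
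\begin{enumerate}
\item[(i)] If each worker sends at most $b$ bits per round, then with probability at least $4/5$
\[
\|\hat x-x^*\|\ge(nd)^{-Ck}\,2^{-L_k}.
\]
\item[(ii)] If each worker sends at most $B$ bits in total, then with probability at least $4/5$
\[
\|\hat x-x^*\|\ge(nd)^{-Ck}\,2^{-kB/(m+kd)}.
\]
\end{enumerate}
\end{theorem}

\subsection{The idea of the proof}

Only two workers have nonzero losses. Each holds an affine map $x\mapsto\mA_ix+p_i$ with $\mA_i$ symmetric, and $x^*$ is the point where the two maps sum to zero. The transcript confines each input to a set. We measure how well this set predicts the value of the worker's map \emph{at the unknown point $x^*$}.

Let $\bS$ be the space of symmetric block diagonal $d\times d$ matrices with blocks of size $s$. We equip it with Lebesgue measure on its $m$ free entries. For a bounded set $\cA\subset\bS\times\R^d$ of measure $|\cA|>0$, define
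\begin{equation}\label{eq:R}
R_\cA(x,y):=\frac1{|\cA|}\int_\bS\mathbf 1_\cA(\mA,\,y-\mA x)\,d\mA .
\end{equation}
For fixed $x$, this is the density of $\mA x+p$ when $(\mA,p)$ is uniform on $\cA$. A worker can make $R_\cA$ large near one chosen $x$ cheaply, by sending a gradient. The next lemma limits how large it can be across many $x$ at once.

\begin{lemma}[Radon transform estimate]\label{lm:radon}
Let $\delta:=d/m=2/(s+1)$. For every such set $\cA$,
\[
\int_{\|x\|\le1}\int_{\R^d}R_\cA(x,y)^{2+\delta}\,dy\,dx\le(180s)^{3d}\,|\cA|^{-\delta}.
\]
\end{lemma}

The two sides have the same order as $\epsilon\to0$ in two cases: when $\cA$ fixes only $p$ to accuracy $\epsilon$, and when it fixes both $\mA$ and $p$. These cases correspond to the two kinds of information that {\sf NEWTON-BISECT} sends. Let $U_i^t$ be $\frac1d\log R_\cA$, evaluated at the solution, for the set $\cA$ of worker $i$ after round $t$. We deduce from the lemma that, up to logarithmic terms,
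\[
(m+d)\,U_1^t\le m\,U_2^{t-1}+(\text{bits sent so far by worker }1),
\]
and likewise with the workers exchanged. This is the recursion \eqref{eq:L}.

\subsection{Consequences}

Theorems~\ref{th:once}, \ref{th:NB} and \ref{th:lower} together give Table~\ref{tab}. Solving its first row for $B$ gives the following.

\begin{corollary}[Bits versus rounds]\label{co:bits}
Let $(m,d)$ be admissible, $\nu=0$ and $0<\epsilon<1$. The least number of bits per worker with which a $k$-round protocol achieves $\|\hat x-x^*\|\le\epsilon$ with probability at least $1/2$, on every problem satisfying Assumption~\ref{as}, is
\[
\Big(d+\frac mk\Big)\log\frac1\epsilon\ \pm\ O\big((m+kd)\log(\gamma nd)\big).
\]
\end{corollary}

\begin{corollary}[Other sizes, and unknown features]\label{co:ext}
\leavevmode
\begin{enumerate}
\item[(i)] For every $1\le m\le d(d+1)/2$, Theorem~\ref{th:lower}(i) holds with $L_k$ replaced by $bk(k+1)/(2m)$. Hence, if a method with $b$-bit messages guarantees \eqref{eq:theta} for all $t\le k$, with $c\ge1$, then
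\[
\log\frac1\theta\le\frac bm+O\Big(\frac{\log(cnd)}k\Big).
\]
\item[(ii)] Let the $f_i$ be arbitrary private quadratics with $0\preceq\nabla^2f_i\preceq\gamma\mI$, with $x^0$ and $G_i^0$ as in Assumption~\ref{as}. Then Table~\ref{tab} and Corollary~\ref{co:bits} hold with $m=d(d+1)/2$.
\end{enumerate}
\end{corollary}

Since $L_k=\frac{bk(k+1)}{2m}\big(1-O(kd/m)\big)$, part (i) matches Theorem~\ref{th:NB} throughout the superlinear phase $k\ll m/d$.

\begin{thebibliography}{99}\small
\bibitem{ADA} F.~Alimisis, P.~Davies, D.~Alistarh. Communication-efficient distributed optimization with quantized preconditioners. \emph{ICML}, 2021.
\bibitem{AS} Y.~Arjevani, O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{BKTR} E.~H.~Bergou, I.~Kissami, A.~Takeda, P.~Richt\'arik. Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate. arXiv:2612.38597, 2026.
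\bibitem{BHLNS} N.~Bez, Y.~Hong, S.~Lee, S.~Nakamura, Y.~Sawano. On the Strichartz estimates for orthonormal systems of initial data with regularity. \emph{Adv. Math.} 354, 2019.
\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly, R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DCJ} N.~Doikov, E.~M.~Chayti, M.~Jaggi. Second-order optimization with lazy Hessians. \emph{ICML}, 2023.
\bibitem{Folland} G.~B.~Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.
\bibitem{FS} R.~L.~Frank, J.~Sabin. Restriction theorems for orthonormal functions, Strichartz inequalities, and uniform Sobolev estimates. \emph{Amer. J. Math.} 139, 2017.
\bibitem{GLPSWY} M.~Ghadiri, Y.~T.~Lee, S.~Padmanabhan, W.~Swartworth, D.~P.~Woodruff, G.~Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{STOC}, 2024.
\bibitem{IQR} R.~Islamov, X.~Qian, P.~Richt\'arik. Distributed second order methods with fast rates and compressed communication. arXiv:2102.07158, 2021.
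\bibitem{KA} J.~H.~Korhonen, D.~Alistarh. Towards tight communication lower bounds for distributed optimisation. \emph{NeurIPS}, 2021.
\bibitem{LCLL} C.~Liu, L.~Chen, L.~Luo, J.~C.~S.~Lui. Communication efficient distributed Newton method with fast convergence rates. \emph{KDD}, 2023.
\bibitem{Muirhead} R.~J.~Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{NW} N.~Nisan, A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, Chapter 5.
\bibitem{OS} D.~M.~Oberlin, E.~M.~Stein. Mapping properties of the Radon transform. \emph{Indiana Univ. Math. J.} 31, 1982.
\bibitem{FedNL} M.~Safaryan, R.~Islamov, X.~Qian, P.~Richt\'arik. FedNL: Making Newton-type methods applicable to federated learning. \emph{ICML}, 2022.
\bibitem{Shamir} O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
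\bibitem{Simon} B.~Simon. \emph{Trace Ideals and Their Applications}, 2nd ed. AMS, 2005.
\bibitem{TL} J.~N.~Tsitsiklis, Z.-Q.~Luo. Communication complexity of convex optimization. \emph{J. Complexity} 3, 1987.
\bibitem{VWW} S.~Vempala, R.~Wang, D.~P.~Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.
\bibitem{ZCLZ} X.~Zhang, L.~Chen, C.~Liu, J.~Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proof for {\sf NB} (Section~\ref{sec:NB})}

We prove Theorem~\ref{th:NB}. By \eqref{eq:split}, the number of bits a worker sends in round $t$ is
\[
\lfloor mg_t\rfloor-\lfloor mg_{t-1}\rfloor+d\lfloor g_t\rfloor<m(g_t-g_{t-1})+1+dg_t=b+1 .
\]
It is an integer, so it is at most $b$.

Let $\beta:=b/(m+d)$ and $\rho_0=\rho_{-1}:=1$. From \eqref{eq:g} we have $0<g_t-g_{t-1}\le\beta$, so $\rho_{t-1}\le2^\beta\rho_t$. Therefore, for $t\ge1$,
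\begin{equation}\label{eq:drift}
\nu r_{t-1}\le\nu\rho_{t-1}\rho_{t-2}\le\nu8^\beta\rho_t^2\le\rho_t^2/20 .
\end{equation}

We show by induction that after round $t$ the state has accuracy $r_t$ and $h_{ij}(x^*)\in J_{ij}$ for all $i,j$. This is true for $t=0$. Assume it for $t-1$.

A bit with index $l=(q-1)m+j$ sent in round $t$ satisfies $q-1<g_t$. By \eqref{eq:drift},
\[
|h_{ij}(x^{t-1})-h_{ij}(x^*)|\le\nu r_{t-1}\le\rho_t^2/20\le e_q .
\]
So the update keeps $h_{ij}(x^*)$ in $J_{ij}$.

The $q$-th update of an interval of length $\ell$ leaves length at most $\min\{\ell,\ell/2+e_q\}$. Moreover,
\[
\sum_{q\ge1}2^qe_q=\frac1{20}\Big(\sum_{q:\,2^q\le2\Lambda}2^q+\sum_{q:\,2^q>2\Lambda}4\Lambda^22^{-q}\Big)\le\frac{4\Lambda+4\Lambda}{20}=0.4\Lambda .
\]
After $q$ or more updates the length is thus at most $2^{-q}(\gamma+0.4\Lambda)\le0.5\Lambda2^{-q}$. By the end of round $t$ every interval has had at least $\lfloor g_t\rfloor$ updates, so its midpoint is within $0.5\Lambda2^{-g_t}$ of $h_{ij}(x^*)$. Since $\|a_{ij}\|\le1$ and $J_{ij}\subset[0,\gamma]$, Lemma~\ref{lm:step} applies with $w=0.5\Lambda2^{-g_t}$.

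If $\rho_t=1$, the state is unchanged and $r_t=r_{t-1}$. Otherwise $\rho_t=\Lambda2^{-g_t}$, and the factor in Lemma~\ref{lm:step} is at most
\[
4\gamma\sqrt d\,2^{-g_t}+0.5\Lambda2^{-g_t}+\rho_t^2/40\le(0.4+0.5+0.025)\rho_t\le\rho_t .
\]
This completes the induction. Finally, $r_k\le\prod_{t\le k}\Lambda2^{-g_t}=\Lambda^k2^{-L_k}$. \qed

\section{Proof of the Radon Transform Estimate (Lemma~\ref{lm:radon})}

\subsection{Standard facts}

We write $\|\cdot\|_{\mathcal S^\alpha}$ for the Schatten norm and $\ii=\sqrt{-1}$. Inner products are conjugate linear in the first argument. If $\mA$ is real symmetric with eigenvalues $\lambda_j$, then $\det(\mI-\ii\mA)^{-z}:=\prod_j(1-\ii\lambda_j)^{-z}$, with principal branches.

\begin{enumerate}
\item[(F1)] \emph{Interpolation} \cite[Theorem 2.9]{Simon}. Let $N_z$, $0\le\operatorname{Re}z\le\sigma$, be a uniformly bounded family of operators that is weakly continuous on the strip and weakly analytic inside it. Suppose $\|N_z\|_{\mathcal S^2}\le C_0$ for $\operatorname{Re}z=0$ and $\|N_z\|_{\rm op}\le C_1$ for $\operatorname{Re}z=\sigma$. Then $\|N_{\vartheta\sigma}\|_{\mathcal S^{2/(1-\vartheta)}}\le C_0^{1-\vartheta}C_1^\vartheta$ for $0<\vartheta<1$.

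\item[(F2)] \emph{The Ingham--Siegel integral} (\cite[Section 2.1]{Muirhead}, with analytic continuation). For a real symmetric $s\times s$ matrix $\mA$ and $\operatorname{Re}\zeta>(s-1)/2$,
\[
\int_{\mW\succ0}e^{-\tr((\mI-\ii\mA)\mW)}(\det\mW)^{\zeta-\frac{s+1}2}\,d\mW=\Gamma_s(\zeta)\det(\mI-\ii\mA)^{-\zeta},
\]
where $d\mW=\prod_{j\le l}dW_{jl}$ and $\Gamma_s(\zeta)=\pi^{s(s-1)/4}\prod_{j=0}^{s-1}\Gamma(\zeta-j/2)$.

\item[(F3)] \emph{Gamma function bounds.} For real $a\ge1/2$ and real $v$,
\[
\Gamma(a)\,e^{-\pi|v|/2}\le|\Gamma(a+\ii v)|\le2^{a/2}\,\Gamma(a)\,e^{-\pi|v|/4}.
\]
The lower bound follows from \cite[(5.6.7)]{DLMF}. The upper bound follows by rotating the contour in Euler's integral through the angle $\pm\pi/4$.
\end{enumerate}

Put
\[
\sigma:=\frac{s+2}2,\qquad \vartheta:=\frac1{s+2},\qquad \alpha:=\frac2{1-\vartheta}=2+\delta\le3 .
\]
Then $\vartheta\sigma=1/2$, $\vartheta\alpha=\delta$ and $(m+d)\delta=d(\alpha-1)$.

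\subsection{A Schatten norm bound}

Fix $\tau>0$. To each $X=(\mA,p)\in\bS\times\R^d$ we associate the unit vector
\[
\psi_X(u):=\pi^{-d/4}\exp\big(-\|u\|^2/2+\ii\tau(u^\top\mA u+2p^\top u)\big)
\]
in $L^2(\R^d)$. Define $E:L^2(\cA)\to L^2(\R^d)$ by $Eh:=|\cA|^{-1/2}\int_\cA h(X)\psi_X\,dX$, and let $T:=EE^*$. Thus $T$ is the average over $X\in\cA$ of the projections onto $\psi_X$. We claim that
\begin{equation}\label{eq:schatten}
\tr T^\alpha\le(18s)^{d\alpha}\,(2\pi/\tau)^{d(\alpha-1)}\,|\cA|^{-\delta}.
\end{equation}

For $\operatorname{Re}z\ge0$ let
\[
K_z(\mA,p):=\det(\mI-\ii\tau\mA)^{-z}\exp\big(-\tau^2p^\top(\mI-\ii\tau\mA)^{-1}p\big),
\]
and define $M_z$ on $L^2(\cA)$ by $M_zh(X'):=|\cA|^{-1}\int_\cA K_z(X-X')h(X)\,dX$. The Gaussian integral
\begin{equation}\label{eq:gauss}
K_{1/2}(\mA,p)=\pi^{-d/2}\int_{\R^d}e^{-\|u\|^2}e^{\ii\tau(u^\top\mA u+2p^\top u)}\,du
\end{equation}
shows that $K_{1/2}(X-X')=\langle\psi_{X'},\psi_X\rangle$. Hence $M_{1/2}=E^*E$ and $\tr T^\alpha=\|M_{1/2}\|_{\mathcal S^\alpha}^\alpha$. Below we write $v=\operatorname{Im}z$.

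\paragraph{Hilbert--Schmidt bound.}
The real part of $(\mI-\ii\tau\mA)^{-1}$ is $(\mI+\tau^2\mA^2)^{-1}\succ0$. Each number $1-\ii\tau\lambda_j$ has modulus at least $1$ and argument in $(-\pi/2,\pi/2)$. Therefore $|K_z|\le e^{\pi d|v|/2}$, and
\begin{equation}\label{eq:left}
\|M_z\|_{\mathcal S^2}\le e^{\pi d|v|/2}\qquad(\operatorname{Re}z\ge0).
\end{equation}
By dominated convergence, $M_z$ is weakly continuous on this half-plane and weakly analytic inside it.

\paragraph{Operator norm bound.}
Let $\operatorname{Re}z=\sigma$ and $\zeta:=z-\frac12=\frac{s+1}2+\ii v$. Write $K_z=K_{1/2}\cdot\det(\mI-\ii\tau\mA)^{-\zeta}$. Use \eqref{eq:gauss} for the first factor, and (F2) on each of the $d/s$ blocks for the second. Let $\mS$ be $\mW$ plus the block diagonal part of $uu^\top$. For fixed $u$ this substitution is a translation in $\bS$, so
\[
K_z(\mA,p)=\int_{\R^d}\int_\bS e^{\ii\tau(\tr(\mA\mS)+2p^\top u)}\,\kappa_z(\mS,u)\,d\mS\,du,
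\qquad
\kappa_z=\frac{e^{-\|u\|^2-\tr\mW}(\det\mW)^{\ii v}\,\mathbf 1_{\mW\succ0}}{\pi^{d/2}\,\Gamma_s(\zeta)^{d/s}} .
\]
The function $\kappa_z$ is integrable. Its denominator contains $d$ Gamma factors, whose arguments have real part at least $1$. Since $\Gamma(a)\ge0.88>\pi^{-1/2}$ for $a\ge1$, (F3) gives $|\kappa_z|\le e^{\pi d|v|/2}$.

The frequencies dual to the coordinates of $X$ are $\tau S_{jj}$, $2\tau S_{jl}$ for $j<l$, and $2\tau u$. In these variables $K_z(X)=\int_{\R^{m+d}}e^{\ii\omega^\top X}\tilde\kappa_z(\omega)\,d\omega$, with $|\tilde\kappa_z|\le\tau^{-(m+d)}e^{\pi d|v|/2}$. Plancherel's theorem now gives
\begin{equation}\label{eq:right}
\|M_z\|_{\rm op}\le|\cA|^{-1}(2\pi/\tau)^{m+d}\,e^{\pi d|v|/2}\qquad(\operatorname{Re}z=\sigma).
\end{equation}

\paragraph{Interpolation.}
Let $N_z:=\Gamma(z+\frac12)^{2d}M_z$, so that $N_{1/2}=M_{1/2}$. With $a=\operatorname{Re}z+\frac12$, (F3) gives
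\[
|\Gamma(z+\tfrac12)|^{2d}\,e^{\pi d|v|/2}\le\big(2^a\,\Gamma(a)^2\big)^d .
\]
By \eqref{eq:left}, the family $N_z$ is uniformly bounded on the strip. On its left edge, $2^a\Gamma(a)^2=\pi\sqrt2$. On its right edge $a=(s+3)/2$, and the inequality $\Gamma(a)\le a^{a-1}$ gives $2^a\Gamma(a)^2\le(s+3)^{s+1}\le(4s)^{1/\vartheta}$. So (F1), \eqref{eq:left} and \eqref{eq:right} yield
\[
\|M_{1/2}\|_{\mathcal S^\alpha}\le(4\pi\sqrt2\,s)^d\big(|\cA|^{-1}(2\pi/\tau)^{m+d}\big)^\vartheta .
\]
Since $4\pi\sqrt2<18$, raising this to the power $\alpha$ proves \eqref{eq:schatten}.

\subsection{The limit $\tau\to\infty$}

Consider the unit vectors $\chi_{x,y}(u):=(\tau/\pi)^{d/4}\exp(-\tau\|u-x\|^2/2+2\ii\tau y^\top u)$. By Plancherel's theorem, $(\tau/\pi)^d\iint|\langle\chi_{x,y},h\rangle|^2\,dx\,dy=\|h\|^2$ for all $h\in L^2(\R^d)$. Define the probability density
\[
Q_\tau(x,y):=(\tau/\pi)^d\langle\chi_{x,y},T\chi_{x,y}\rangle .
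\]
Jensen's inequality gives $\langle\chi,T\chi\rangle^\alpha\le\langle\chi,T^\alpha\chi\rangle$ for unit vectors $\chi$. Integrating this and using \eqref{eq:schatten}, we get
\begin{equation}\label{eq:Q}
\iint Q_\tau^\alpha\,dx\,dy\le(\tau/\pi)^{d(\alpha-1)}\tr T^\alpha\le(36s)^{d\alpha}|\cA|^{-\delta}.
\end{equation}
The right side does not depend on $\tau$.

In the variables $(u,\eta)$, the Wigner functions of $\psi_X$ and $\chi_{x,y}$ are
\[
\pi^{-d}e^{-\|u\|^2-\|\eta-2\tau(\mA u+p)\|^2}
\qquad\text{and}\qquad
\pi^{-d}e^{-\tau\|u-x\|^2-\|\eta-2\tau y\|^2/\tau}.
\]
By Moyal's identity \cite[Chapter 1]{Folland}, $|\langle\chi_{x,y},\psi_X\rangle|^2$ is $(2\pi)^d$ times the integral of their product. Consequently $Q_\tau$ is the density of $(u+\epsilon_1,\ \mA u+p+\epsilon_2)$, where $(\mA,p)$ is uniform on $\cA$,
\[
u\sim\mathcal N\big(0,\tfrac12\mI\big),\qquad
\epsilon_1\sim\mathcal N\big(0,\tfrac1{2\tau}\mI\big),\qquad
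\epsilon_2\sim\mathcal N\big(0,\tfrac{1+\tau}{8\tau^2}\mI\big),
\]
and all four are independent. As $\tau\to\infty$, these laws converge weakly to the law with density $Q(x,y)=\pi^{-d/2}e^{-\|x\|^2}R_\cA(x,y)$. Testing against continuous compactly supported functions and using duality shows that $Q$ also obeys the bound \eqref{eq:Q}. For $\|x\|\le1$ we have $R_\cA\le5^dQ$. Since $\alpha\le3$, the lemma follows. \qed

\section{Proofs of the Lower Bounds (Section~\ref{sec:lower})}

\subsection{The hard problems}

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Every worker has the same $m$ features: the vectors $\mathbf e_j$, and the vectors $(\mathbf e_j+\mathbf e_l)/\sqrt2$ for $j<l$ in the same block. Call them $a_1,\dots,a_m$. Workers $3,\dots,n$ have zero losses. Worker $i\in\{1,2\}$ has losses $\varphi_{ij}(z)=h_{ij}z^2/2+c_{ij}z$. Here the $h_{ij}$, and the $c_{ij}$ attached to the basis vectors, are independent and uniform on $[0,1]$. The other $c_{ij}$ are zero.

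We have $\|\nabla f_i(0)\|\le1$, and so $\|x^*\|\le\|\nabla P(0)\|\le1$. Thus Assumption~\ref{as} holds with $x^0=0$, $G_i^0=0$, $\gamma=1$ and $\nu=0$. For $i\in\{1,2\}$ put
\[
\mA_i:=\frac12\mI+\frac1{nm}\sum_jh_{ij}a_ja_j^\top,\qquad
p_i:=\frac1{nm}\sum_jc_{ij}a_j,\qquad
y_i:=\mA_ix^*+p_i .
\]
Then $\nabla P(x)=(\mA_1+\mA_2)x+p_1+p_2$, so $y_2=-y_1$. Also $\mI\preceq\mA_1+\mA_2\preceq2\mI$.

The affine map from a worker's $m+d$ random parameters to $X_i:=(\mA_i,p_i)$ is triangular, with diagonal entries $1/(nm)$ or $1/(2nm)$. So $X_1$ and $X_2$ determine the inputs, and they are independent and uniform on a parallelepiped $\Omega\subset\bS\times\R^d$. Since $m\ge d$, and $p_i$ is uniform on a cube of side $1/(nm)$ independently of $\mA_i$, we have
\begin{equation}\label{eq:Omega}
\log(1/|\Omega|)\le2m\log(2nm),\qquad R_\Omega\le(nm)^d .
\end{equation}

\begin{lemma}\label{lm:density}
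Let $\cA,\cB\subset\Omega$ have positive measure. Conditionally on $(X_1,X_2)\in\cA\times\cB$, the pair $(x^*,y_1)$ has a density bounded by
\[
2^d\,R_\cA(x,y)\,R_\cB(x,-y)\,\mathbf 1_{\|x\|\le1}.
\]
\end{lemma}

\begin{proof}
For fixed $\mA_1,\mA_2$, we have $(x^*,y_1)=(x,y)$ exactly when $(p_1,p_2)=(y-\mA_1x,\,-y-\mA_2x)$. The absolute Jacobian of this map is $\det(\mA_1+\mA_2)\le2^d$. Change variables, integrate over $\mA_1$ and $\mA_2$, and recall that $\|x^*\|\le1$.
\end{proof}

\subsection{Progress in one round}

It suffices to prove Theorem~\ref{th:lower} for deterministic protocols, since we can then average over the randomness. Fix such a protocol, in which each worker sends at most $B_t$ bits during the first $t$ rounds. For $i\in\{1,2\}$ write $i':=3-i$.

Let $\cA_i^t\subset\Omega$ be the set of inputs on which worker $i$ would send its observed messages of rounds $1,\dots,t$, when shown the observed transcript before each of these rounds. Then $\Omega=\cA_i^0\supset\cA_i^1\supset\cdots$. There are finitely many transcripts, so these sets have positive measure almost surely. We use three forms of the rectangle property, each of which follows by induction on the rounds.

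\begin{enumerate}
\item[(R1)] Given the whole transcript, $(X_1,X_2)$ is uniform on $\cA_1^k\times\cA_2^k$.
\item[(R2)] Given the first $t-1$ rounds and the message of worker $i$ in round $t$, the pair $(X_i,X_{i'})$ is uniform on $\cA_i^t\times\cA_{i'}^{t-1}$.
\item[(R3)] For fixed $X_{i'}$, the possible sets $\cA_i^t$ partition $\Omega$ into at most $2^{B_t}$ parts, and $\cA_i^t$ is the part containing $X_i$.
\end{enumerate}

Define
\[
U_i^t:=\frac1d\log R_{\cA_i^t}(x^*,y_i),\qquad V_i^t:=\log\frac{|\Omega|}{|\cA_i^t|}.
\]
By Lemma~\ref{lm:density}, $U_i^t$ is finite almost surely. By \eqref{eq:Omega}, $U_i^0\le\log(nm)$.

\begin{lemma}\label{lm:round}
There are random variables $\xi_1,\dots,\xi_k\ge0$ with $\E\xi_t=O(\log(nd))$ such that, for $i\in\{1,2\}$,
\begin{align}
(m+d)\,U_i^t&\le m\,U_{i'}^{t-1}+V_i^t+m\,\xi_t,\label{eq:balance}\\
V_i^t&\le B_t+\xi_t.\label{eq:bits}
\end{align}
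\end{lemma}

\begin{proof}
Condition as in (R2), and write $\cA=\cA_i^t$ and $\cB=\cA_{i'}^{t-1}$. The density bound of Lemma~\ref{lm:density} contains the factor $R_\cB$, which cancels the denominator in the next expression. Lemma~\ref{lm:radon} then bounds the conditional expectation:
\[
\E\left[\frac{|\cA|^\delta R_\cA(x^*,y_i)^{1+\delta}}{R_\cB(x^*,y_{i'})}\right]
\le2^d|\cA|^\delta\int_{\|x\|\le1}\int_{\R^d}R_\cA^{2+\delta}\,dy\,dx\le2^{dc_0},
\qquad c_0:=1+3\log(180s).
\]
In other words, $\E\,2^{Z_i^t}\le1$ for
\[
Z_i^t:=d(1+\delta)U_i^t-dU_{i'}^{t-1}+\delta\log|\cA_i^t|-dc_0 .
\]
Multiply this definition by $1/\delta=m/d$ and use \eqref{eq:Omega}. This gives
\[
(m+d)U_i^t\le mU_{i'}^{t-1}+V_i^t+m\big(c_0+2\log(2nm)+Z_i^t/d\big).
\]
By (R3) we also have $\E\,2^{V_i^t-B_t}\le1$. Whenever $\E\,2^Z\le1$, the positive part of $Z$ satisfies $\E[Z]_+\le\E\log(1+2^Z)\le1$. So we may take
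\[
\xi_t:=c_0+2\log(2nm)+\sum_{i=1}^2\big([Z_i^t]_++[V_i^t-B_t]_+\big).
\]
Its mean is $O(\log(nd))$ because $s\le d$, $m\le d^2$ and $n\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $U:=\min\{U_1^k,U_2^k\}$ and $\Xi:=\log(nm)+2\sum_{t=1}^k\xi_t$. We first show that
\begin{equation}\label{eq:U}
U\le L+\Xi,
\end{equation}
where $L=L_k$ in case (i) and $L=kB/(m+kd)$ in case (ii).

\paragraph{Case (i).}
Here $B_t=tb$. Let $D_t:=\max_iU_i^t-L_t$. Combining \eqref{eq:balance} and \eqref{eq:bits} and subtracting \eqref{eq:L}, we obtain
\[
D_t\le\frac m{m+d}D_{t-1}+\xi_t,\qquad D_0\le\log(nm).
\]
Hence $D_k\le\Xi$, which implies \eqref{eq:U}.

\paragraph{Case (ii).}
Here $B_t=B$. By \eqref{eq:R}, the function $|\cA|R_\cA$ is pointwise monotone in $\cA$. Since $\cA_i^k\subset\cA_i^t$, it follows that
\[
V_i^t-dU_i^t\le V_i^k-dU_i^k\le B+\xi_k-dU .
\]
So \eqref{eq:balance} gives
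\[
m\,(U_i^t-U_{i'}^{t-1})\le B+\xi_k-dU+m\,\xi_t .
\]
Sum this over $t=1,\dots,k$, alternating between the two workers so that the left side telescopes. We obtain
\[
(m+kd)\,U\le kB+k\,\xi_k+m\log(nm)+m\sum_{t=1}^k\xi_t ,
\]
which implies \eqref{eq:U}.

\paragraph{From $U$ to the error.}
Let $u:=L+10\,\E\Xi=L+O(k\log(nd))$. By \eqref{eq:U} and Markov's inequality, $\Pr(U>u)\le1/10$.

Let $\epsilon:=2^{-u}/80$ and condition on the whole transcript, which fixes $\hat x$. Apply Lemma~\ref{lm:density} to the rectangle in (R1). On the event $U_i^k\le u$, the factor of the density bound that belongs to worker $i$ is at most $2^{du}$. The other factor integrates to $1$ in $y$ for every $x$. A ball of radius $\epsilon$ has volume at most $(2\epsilon)^d$, so
\[
\Pr\big(\|\hat x-x^*\|\le\epsilon,\ U_i^k\le u\big)\le2^d\,2^{du}\,(2\epsilon)^d=20^{-d}\le\frac1{20}.
\]
Adding the cases $i=1,2$ and the event $U>u$, we get $\Pr(\|\hat x-x^*\|\le\epsilon)\le1/5$. Since $\epsilon\ge(nd)^{-Ck}2^{-L}$ for a suitable absolute constant $C$, the theorem follows. \qed

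\subsection{Proof of Corollary~\ref{co:ext}}

(i) Let $s$ be the largest integer with $m':=s(s+1)/2\le m$. Then $s\le d$ and $m'+s\ge m$. Place the hard problems for the admissible pair $(m',s)$ in the first $s$ coordinates, and give the other $m-m'$ data points zero loss. The normalizing factor in $\mA_i$ and $p_i$ remains $1/(nm)$. It enters the proof only through \eqref{eq:Omega}, where it contributes $O(\log(nd))$ digits per round. So Theorem~\ref{th:lower}(i) holds with $L_k$ replaced by $L'_k$, where $(m'+s)L'_t=m'L'_{t-1}+tb$ and $L_0'=0$. This recursion gives $L'_t\le L'_{t-1}+tb/m$, and hence $L'_k\le bk(k+1)/(2m)$. The claim about $\theta$ follows because \eqref{eq:theta} implies $\|x^k-x^*\|\le c^k\theta^{k(k+1)/2}$.

(ii) The hard problems with $s=d$ belong to this class, so the lower bounds apply. For the upper bounds, treat the $d(d+1)/2$ free entries of $\nabla^2f_i$ as the coefficients. They lie in $[-\gamma,\gamma]$ and are constant, so we bisect without margins. After $q$ bits per entry, the matrix of midpoints has Frobenius error at most $\gamma d\,2^{-q}$. Projecting it onto the convex set $\{0\preceq\mH\preceq\gamma\mI\}$ does not increase this error. By Lemma~\ref{lm:step}, a $q$-bit step then multiplies the accuracy by at most $3\gamma d\,2^{-q}$. With the same allocations of bits as before, Theorems~\ref{th:once} and~\ref{th:NB} hold with prefactor $(6\gamma d)^k$. \qed

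\end{document}
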